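\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\wt}{wt}
\DeclarePairedDelimiter{\iprod}{\langle}{\rangle}

\title{Distribution-Free Learning of Small Convex and Perturbed\\ ReLU Networks in Polynomial Time}
\author{Claude}
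\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning a sum of any constant number of ReLUs from noise-free examples with respect to \emph{every} input distribution. It needs no margin, norm bound or non-degeneracy condition, and it extends to convex networks of any depth. To our knowledge, no polynomial-time distribution-free algorithm was known even for a sum of two ReLUs. More generally, we learn a maximum of $m$ affine functions on $\R^d$ in time $d^{O(m)}\poly(1/\eps)$ by solving one linear program.

Exact labels are not essential. For bounded inputs and weights, we obtain running time $d\cdot\poly(1/\eps)$ in the presence of additive label noise of constant variance and unknown law. We obtain the same guarantee for constant-size networks of arbitrary depth and arbitrary signs, once the bias and the output weight of each neuron have been slightly perturbed at random.

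We complement these results with two reductions. Under the sparse parity assumption, the exponent in the noisy setting must grow at least linearly in $m$. Handling arbitrary signs without perturbation, already for six neurons, would solve the open problem of learning intersections of two halfspaces.
\end{abstract}

\section{Introduction}

This paper asks which neural networks can be learned efficiently when nothing is assumed about the data. The learner receives examples $(x,f(x))$, where $x$ comes from an unknown distribution $\calD$ on $\R^d$ and $f$ is an unknown ReLU network. It may output any efficiently computable hypothesis that is close to $f$ under $\calD$.

If the number of neurons grows with $d$, the problem is hard. Klivans and Sherstov \cite{KS09} showed this for one hidden layer under lattice assumptions. Daniely and Vardi \cite{DV21} showed, assuming local pseudorandom generators, that any superconstant width suffices. Chen, Gollakota, Klivans and Meka \cite{CGKM22} proved that two hidden layers are hard even with Gaussian inputs and noise-free labels. Li, Zadik and Zampetakis \cite{LZZ25} proved hardness for one hidden layer with Gaussian inputs and slight label noise.

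Chen et al.\ singled out two cases in which efficient algorithms might survive: networks with few neurons, and networks with positive output weights (``sums of ReLUs''). For Gaussian inputs and networks without biases, both now have such algorithms \cite{CDGKM23,DK24,DDWZ26,Zhe26}. The Gaussian assumption is used throughout those works. Yet none of the lower bounds above gives a reason to make it when the size is constant. This leaves a basic question:
\begin{equation}\label{eq:question}
\text{\emph{Can networks with a few neurons be learned in polynomial time over} every \emph{distribution?}}
\end{equation}

For one neuron the answer is yes \cite{KKSK11}. For two or more, there have been two general approaches. The first replaces the ReLU by an approximating polynomial and uses a kernel method \cite{GKKT17,GK19}. It needs bounded weights and time exponential in $1/\eps$. The second regards each set $\{f\le t\}$ as a Boolean function of halfspaces. But learning an intersection of just two halfspaces is a long-standing open problem. Subexponential algorithms appeared only in 2026 \cite{APS26,Two26}, and with margin $\gamma$ the known bounds are quasipolynomial in $1/\gamma$ \cite{KS08}. Fitting a network of the right size directly is NP-hard, even for two ReLUs and noise-free labels \cite{GKMR21}.

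We answer Question~\eqref{eq:question} affirmatively for all convex networks, and for all networks after a small random perturbation. We do not settle the remaining case of worst-case networks with mixed signs. We show that it contains the two-halfspace problem.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c|c}
Reference & Class & Inputs & Labels & Time\\ \hline\hline
\cite{CDGKM23,DK24} & one hidden layer, no biases & Gaussian & exact & $\poly(d,1/\eps)$\\ \hline
\cite{GKKT17} & one hidden layer & unit sphere & noisy & $\poly(d)\,2^{\poly(1/\eps)}$\\ \hline
\cite{APS26} & functions of halfspaces & arbitrary & exact & $2^{\widetilde O(\sqrt d)}$ for fixed $\eps$\\ \hline
\emph{This work} & convex, unbounded weights & arbitrary & exact & $\poly(d,1/\eps)$\\ \hline
\emph{This work} & convex & unit ball & noisy & $d\cdot\poly(1/\eps)$\\ \hline
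\emph{This work} & any signs, perturbed by $\nu$ & unit ball & noisy & $d\cdot\poly(1/\eps,1/\nu)$
\end{tabular}
\caption{Algorithms for networks of constant size. ``Unit sphere'' and ``unit ball'' allow any distribution on that set, and assume bounded weights.}
\end{table}

\paragraph{Noise-Free Learning}
A sum of $k$ ReLUs is a maximum of $2^k$ affine functions. So is any $k$-neuron network whose weights beyond the first layer are nonnegative (an input-convex network \cite{AXK17}). Our first result covers all such maxima.

\begin{theorem}[Informal, see Theorem~\ref{thm:exact}]\label{thm:exact-inf}
For every distribution $\calD$ on $\R^d$, a maximum $f$ of $m$ affine functions can be learned from noise-free examples in time $d^{O(m)}\poly(1/\eps)$. The hypothesis $h$ satisfies $\pr_{x\sim\calD}[h(x)\ne f(x)]\le\eps$.
\end{theorem}

The restriction to constant $m$ cannot be relaxed if we want polynomial time. On $\{0,1\}^d$, a DNF with $m-1$ terms is a maximum of $m$ affine functions, and DNFs with $\omega(1)$ terms are hard to learn if local pseudorandom generators with polynomial stretch exist \cite{DV21}. Under that assumption, Theorem~\ref{thm:exact-inf} locates the exact boundary of tractability for this class.

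\paragraph{Learning with Label Noise}
Algorithms that solve equations in exact labels often fail under the slightest noise. Our second result shows that tractability here does not depend on exactness. Suppose that each label is $f(x)+\xi$, where $\xi$ is independent of $x$, has mean zero and has bounded moments. The learner need not know the law of $\xi$.

\begin{theorem}[Informal, see Theorem~\ref{thm:convex}]\label{thm:convex-inf}
Fix $m$. For every distribution on the unit ball, a maximum of $m$ affine functions with bounded coefficients can be learned from noisy examples up to squared loss $\eps$ in time $d\cdot\poly(1/\eps)$. The sample size does not depend on $d$.
\end{theorem}

\paragraph{Arbitrary Signs and Depth}
Convexity can be replaced by a small amount of randomness in the network. We consider feedforward networks in which each neuron has its own weight to the output. For one hidden layer this is the usual architecture.

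\begin{theorem}[Informal, see Theorem~\ref{thm:perturbed}]\label{thm:perturbed-inf}
Fix $k$. Take any distribution on the unit ball and any network with $k$ neurons and bounded weights. Perturb its $k$ biases and $k$ output weights independently by at most $\nu$. With probability $0.99$, the resulting network can be learned from noisy examples up to squared loss $\eps$ in time $d\cdot\poly(1/\eps,1/\nu)$.
\end{theorem}

Only $2k$ numbers are random in this statement. The input distribution, the input weights and the connections between neurons are all chosen by an adversary.

\subsection{Discussion and Related Work}

\paragraph{Real versus Boolean labels.}
Vempala and Wilmes \cite{VW19} observed that exact real labels can make learning easy for statistical query algorithms with unlimited computation. The lower bounds of \cite{CGKM22} are designed to avoid that effect. Our results show that real labels can also be exploited efficiently. No polynomial-time algorithm is known for learning the \emph{sign} of a maximum of two affine functions, and polynomial threshold functions provably cannot provide one \cite{She13}. The \emph{value} of the maximum is learned by a linear program with $O(d^2)$ variables.

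\paragraph{Algorithms for structured inputs.}
For Gaussian inputs, bias-free networks of any depth are fixed-parameter tractable \cite{CKM21}, and the relevant subspace of a fixed piecewise linear function can be found from $O(d)$ samples \cite{DLB25}. Max-affine regression has been studied in statistics for Gaussian and similar designs, with the aim of recovering parameters \cite{GPGR22}. We do not recover parameters, which is impossible for arbitrary inputs.

\paragraph{Hardness for small and perturbed networks.}
Further lower bounds for slowly growing numbers of halfspaces are due to Tiegel \cite{Tie24} and Vardi \cite{Var26}. Daniely, Srebro and Vardi \cite{DSV23} showed that perturbing the parameters does not make deep networks of polynomial size learnable. Theorem~\ref{thm:perturbed-inf} is a positive counterpart for constant size.

\paragraph{Origins of the techniques.}
Multiplying the equations of several linear models to eliminate the choice among them is the basis of algebraic system identification \cite{VSMS03}. There the goal is to factor the fitted polynomial, which requires generic data. Singling out the largest root by the signs of derivatives goes back to Newton. It is a special case of Thom encodings \cite{BPR06} and underlies Renegar's description of hyperbolicity cones \cite{Ren06}. Henrion, Korda and Lasserre \cite{HKL23} represent nonsmooth functions as minimizers of a fitted polynomial, which is close in spirit to our comparison polynomials. Removing additive noise from powers of a label is classical. What is new here is to combine these tools into distribution-free guarantees, to extend noise removal to non-polynomial losses, and to rank the activation patterns of a general network by a polynomial.

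\paragraph{Open questions}
\begin{itemize}[leftmargin=*]
\item \textbf{Worst-case signs.} Can the perturbation in Theorem~\ref{thm:perturbed-inf} be removed? By Proposition~\ref{prop:two}, this would learn intersections of two majorities in polynomial time.
\item \textbf{The exponent.} For a sum of $k$ ReLUs our exponent is $2^{O(k)}$, whereas the lower bound in Proposition~\ref{prop:parity} is linear in $k$.
\item \textbf{Input-dependent noise.} We use the independence of $\xi$ from $x$. Is the condition $\ex[y\mid x]=f(x)$ enough for convex networks?
\end{itemize}

\subsection{Technical Overview}

\paragraph{Learning an equation for the label.}
A ReLU network is poorly approximated by polynomials of constant degree, but it \emph{satisfies} one exactly. If its affine pieces are $L_1,\dots,L_m$, then $f(x)$ is a root of
\begin{equation}\label{eq:F}
F(x,t)=\prod_{i=1}^m\bigl(t-L_i(x)\bigr).
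\end{equation}
Linear algebra finds some monic polynomial $G$ that vanishes on the examples. For arbitrary data, $G$ may be far from $F$ and need not factor. Still, the roots of $G(x,\cdot)$ form a list of $m$ candidates that usually contains $f(x)$. The task is to choose among them.

\paragraph{Choosing the root.}
A convex $f$ is the largest root of $F$. The requirement that a given label be the largest root of an unknown polynomial is enforced by nonnegativity of all derivatives at that label. These constraints are linear in the coefficients, and $F$ satisfies them. This proves Theorem~\ref{thm:exact-inf}.

For a general network we learn a \emph{comparison polynomial} $R(x,t,t')$, which is positive when $t$ is the true label and $t'$ is a wrong candidate. Its existence rests on two facts. Among all activation patterns, the true one maximizes a certain weighted sum of the hidden units. And when the pieces take distinct values at $x$, Lagrange interpolation expresses that sum as a rational function of $x$ and the candidate label. The perturbation serves only to separate the values of the pieces.

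\paragraph{Removing the noise.}
Noisy labels give unbiased estimates of low powers of $f(x)$, which is enough to learn the list. The loss for learning $R$ is not a polynomial in $f(x)$, and approximating it on an interval would need high degree and exponentially many samples. But once the list is known, the approximation only has to be correct at $m$ points. We interpolate the gradient of the loss at those points, separately for each $x$, and obtain a polynomial of degree $m-1$. Stochastic gradient descent can then proceed as if the labels were exact.

\section{Preliminaries}

\subsection{Notation}
We write $u_+=\relu(u)=\max(u,0)$ and $\calX=\{x\in\R^d:\|x\|\le1\}$. Norms of vectors and tensors are Euclidean. The symbols $C_m$ and $O_m(\cdot)$ denote constants that depend only on $m$ and may change between occurrences.

\subsection{Networks and activation patterns}
A \emph{network with $k$ neurons} is given by
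\begin{equation}\label{eq:net}
P_i=\iprod{w_i,x}+b_i+\sum_{j<i}c_{ij}u_j,\qquad u_i=\relu(P_i),\qquad f=\iprod{w_0,x}+b_0+\sum_{i=1}^k a_iu_i .
\end{equation}
It has \emph{one hidden layer} if all $c_{ij}$ vanish. It is \emph{convex} if all $a_i$ and $c_{ij}$ are nonnegative. It is \emph{normalized} if all of $\|w_i\|,|b_i|,|a_i|,|c_{ij}|$ are at most $1$. A network whose parameters are bounded by $B\ge1$ is $B^{k+1}$ times a normalized one, as one sees by dividing $u_i$ by $B^i$.

For a \emph{pattern} $s\in\{0,1\}^k$, replace the rule $u_i=\relu(P_i)$ by $u_i=s_iP_i$. Denote the resulting affine functions of $x$ by $P_i^s$, $u_i^s$ and, for the output, $L_s$. The \emph{true pattern} at $x$ is $s^*_i=\mathbf 1[P_i(x)>0]$. It satisfies $u_i^{s^*}(x)=u_i(x)$ and $L_{s^*}(x)=f(x)$.

In a convex network, induction on $i$ gives $u_i^s=s_iP_i^s\le s_iP_i\le u_i$. Hence
\begin{equation}\label{eq:max}
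f=\max_{s\in\{0,1\}^k}L_s\qquad\text{for every convex network.}
\end{equation}

\subsection{Learning models}
A \emph{noise-free example} is a pair $(x,f(x))$ with $x\sim\calD$. A \emph{noisy example} is a pair $(x,f(x)+\xi)$ with $\xi$ independent of $x$. When $f$ has $m$ affine pieces, we assume
\begin{equation}\label{eq:noise}
\ex\xi=0,\qquad \ex\xi^{4m}\le\sigma^{4m}
\end{equation}
for a known $\sigma\ge1$. In the noisy model, running times count arithmetic operations. All time bounds also cover evaluating the hypothesis at a point.

\subsection{Polynomials and their weight}
Write a polynomial in $x$ as $p(x)=\sum_j\iprod{T_j,x^{\otimes j}}$. Its \emph{weight} $\wt(p)$ is the least value of $\sum_j\|T_j\|$ over such representations. For example, $\iprod{w,x}+b$ has weight $\|w\|+|b|$. For $p=\sum_{a,b}p_{ab}(x)\,t^a(t')^b$ we put $\wt(p)=\sum_{a,b}\wt(p_{ab})$. We use the following immediate facts.
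\begin{itemize}[nosep]
\item Weight is subadditive and submultiplicative.
\item On $\calX\times[-1,1]^2$ we have $|p|\le\wt(p)$ and $|\partial_{t'}p|\le\deg(p)\wt(p)$.
\item Let $\Phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes D})$. A polynomial $p$ in $x$ of degree at most $D$ equals $\iprod{\theta,\Phi(x)}$ for some $\|\theta\|\le\wt(p)$. Also $\iprod{\Phi(x),\Phi(x')}=\sum_{j\le D}\iprod{x,x'}^j$.
\end{itemize}

\section{Noise-Free Learning of Convex Networks}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $f$ be a maximum of $m$ affine functions on $\R^d$, let $\calD$ be any distribution, and let $N=\binom{d+m+1}{m}$. There is an algorithm that draws
\[
n=O\Bigl(\frac{Nm\log(m+1)\log(2/\eps)+\log(1/\delta)}{\eps}\Bigr)
\]
noise-free examples, solves one linear program with fewer than $N$ variables and $mn$ constraints, and with probability at least $1-\delta$ outputs $h$ such that $\pr_{x\sim\calD}[h(x)\ne f(x)]\le\eps$. If the examples are rational, the running time is polynomial in $n$ and their bit length.
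\end{theorem}

By \eqref{eq:max}, this applies to convex networks with $m=2^k$.

Let $\mathcal G$ be the set of polynomials $G(x,t)$ of total degree $m$ in which $t^m$ has coefficient $1$. It is an affine space of dimension $N-1$. For $G\in\mathcal G$ define
\[
K_G=\bigl\{(x,t):\ G(x,t)=0\ \text{ and }\ \partial_t^jG(x,t)\ge0\text{ for }1\le j<m\bigr\}.
\]

\begin{lemma}\label{lem:root}
\begin{enumerate}[label=(\alph*),nosep]
\item If $G\in\mathcal G$ and $(x,t)\in K_G$, then $t$ is the largest real root of $G(x,\cdot)$.
\item If $f=\max_iL_i$ and $F$ is as in \eqref{eq:F}, then $F\in\mathcal G$ and $(x,f(x))\in K_F$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Taylor's formula gives $G(x,t+\Delta)=\sum_{j\le m}\partial_t^jG(x,t)\Delta^j/j!\ge\Delta^m>0$ for all $\Delta>0$. For (b), we have
\[
F(x,f(x)+\Delta)=\prod_i\bigl(\Delta+f(x)-L_i(x)\bigr).
\]
The numbers $f(x)-L_i(x)$ are nonnegative and one of them is zero. So this polynomial in $\Delta$ has nonnegative coefficients and no constant term.
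\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The algorithm finds any $G\in\mathcal G$ such that $K_G$ contains all the examples. Each example imposes $m$ linear constraints on the coefficients of $G$, and the system is feasible by Lemma~\ref{lem:root}(b). The hypothesis $h(x)$ is the largest real root of $G(x,\cdot)$, or $0$ if there is none. For rational data, linear programming and real root isolation \cite{BPR06} take polynomial time.

Each $K_G$ is an intersection of $m+1$ sets, counting the equation as two inequalities. Each of these sets is defined by the sign of a function in a vector space of dimension at most $N$. So the family $\{K_G\}$ has VC dimension $O(Nm\log(m+1))$ \cite{BEHW89}. By the $\eps$-net theorem \cite{BEHW89}, with probability at least $1-\delta$, every $K_G$ that contains the sample has mass at least $1-\eps$ under the law of $(x,f(x))$. Whenever $(x,f(x))\in K_G$, Lemma~\ref{lem:root}(a) gives $h(x)=f(x)$.
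\end{proof}

\begin{remark}
The proof uses only that $f(x)$ is the largest root of some $F\in\mathcal G$ all of whose roots in $t$ are real. It therefore also learns the largest eigenvalue of an $m\times m$ symmetric matrix whose entries are unknown affine functions of $x$.
\end{remark}

\section{Learning by Listing and Ranking}\label{sec:rank}

This section proves the general theorem behind both noise-tolerant results. We say that a measurable $f:\calX\to\R$ \emph{has pieces} $L_1,\dots,L_m$ if each $L_i$ is affine with weight at most $1$, and $f(x)\in\{L_1(x),\dots,L_m(x)\}$ for all $x$. Repetitions are allowed. In particular $|f|\le1$. Throughout, $F$ is given by \eqref{eq:F}, and $\Phi$ is the feature map of degree $D=4m$.

\begin{definition}\label{def:ranker}
Let $0<\kappa\le\eps\le1/2$. A \emph{$(\kappa,\eps)$-ranker} for $f$ under $\calD$ is a polynomial $S(x,t,t')$ of degree at most $4m$ and weight at most $1$ such that $S(x,t,t')=-S(x,t',t)$ and:
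\begin{enumerate}[label=(\roman*),nosep]
\item $S(x,f(x),L_i(x))\ge0$ for all $x\in\calX$ and all $i$;
\item with probability at least $1-\eps$ over $x\sim\calD$, we have $S(x,f(x),L_i(x))\ge\kappa$ for every $i$ with $|L_i(x)-f(x)|>\eps$.
\end{enumerate}
\end{definition}

The learner needs only the existence of a ranker. Condition (i) ensures that the exceptional inputs in (ii) do no harm, although their mass may be much larger than the margin $\kappa$.

\begin{theorem}\label{thm:general}
Let $f$ have $m$ pieces, and suppose it has a $(\kappa,\eps)$-ranker under a distribution $\calD$ on $\calX$. There is an algorithm that, given $m,\kappa,\eps,\sigma,\delta$ and noisy examples satisfying \eqref{eq:noise}, outputs with probability at least $1-\delta$ a hypothesis $h$ with
\[
\ex_{x\sim\calD}\bigl(h(x)-f(x)\bigr)^2\le C_m\eps .
\]
It uses at most $M=C_m(\sigma/\kappa)^{O(m^4)}\log^2(2/\delta)$ examples and $O(dM)$ time.
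\end{theorem}

\subsection{Two standard tools}

Until Section~\ref{sec:assemble}, assume that we have numbers $\hat\mu_1,\dots,\hat\mu_{2m}$ with
\begin{equation}\label{eq:guess}
|\hat\mu_j-\ex\xi^j|\le\zeta,\qquad |\hat\mu_j|\le\sigma^j .
\end{equation}
Define univariate polynomials by $A_0=1$ and $A_j(y)=y^j-\sum_{i<j}\binom ji\hat\mu_{j-i}A_i(y)$. The next two lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:powers}
For $|t|\le1$ and $j\le2m$, we have $|\ex A_j(t+\xi)-t^j|\le C_m\sigma^j\zeta$ and $\ex A_j(t+\xi)^2\le C_m\sigma^{2j}$.
\end{lemma}

\begin{lemma}\label{lem:sgd}
Let $\Psi$ be convex and differentiable. Suppose that for each $\|\theta\|\le W$, one fresh example yields a vector $g$ with $\|\ex g-\nabla\Psi(\theta)\|\le\beta$ and $\ex\|g\|^2\le\Gamma^2$. Then $T$ steps of projected stochastic gradient descent produce $\bar\theta$ with $\|\bar\theta\|\le W$ and
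\[
\ex\Psi(\bar\theta)\le\min_{\|\theta\|\le W}\Psi(\theta)+\frac{W\Gamma}{\sqrt T}+2W\beta .
\]
\end{lemma}

In both of our uses, $g=v\otimes\Phi(x)$ with $v$ of dimension $O_m(1)$, and projection is a rescaling. We can therefore store the iterates as combinations of the vectors $\Phi(x)$ seen so far. The $T$ steps then cost $O_m(dT^2)$ operations.

\subsection{Learning a list of candidates}

\begin{lemma}\label{lem:list}
Let $0<\eta<1$ and $\zeta\le\eta^2\sigma^{-2m}$. From $\lceil\sigma^{4m}\eta^{-4}\rceil$ noisy examples we can compute functions $r_1,\dots,r_m:\calX\to[-1,1]$ such that
\[
\ex\,\Pi(x)\le C_m\eta,\qquad\text{where }\ \Pi(x)=\prod_{i=1}^m|f(x)-r_i(x)| .
\]
The expectation is over the examples and a fresh $x\sim\calD$.
\end{lemma}

\begin{proof}
For $\theta=(\theta_0,\dots,\theta_{m-1})$ with $\|\theta\|\le2^m$, put
\[
G_\theta(x,t)=t^m+\sum_{j<m}\iprod{\theta_j,\Phi(x)}\,t^j,\qquad \Psi(\theta)=\ex_xG_\theta(x,f(x))^2 .
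\]
The function $\Psi$ is convex. Its minimum is $0$, because $\wt(F)\le2^m$ and so $F$ is one of the $G_\theta$.

The $j$th block of $\nabla\Psi$ is $\ex_x[2G_\theta(x,f(x))f(x)^j\Phi(x)]$. The scalar $2G_\theta(x,t)t^j$ is a polynomial in $t$ of degree less than $2m$. Its coefficients are $O_m(1)$ and can be computed from $\theta$ and $x$. Given an example $(x,y)$, replace each power $t^l$ by $A_l(y)$. Since $\xi$ is independent of $x$, Lemma~\ref{lem:powers} shows that the resulting gradient estimate has $\beta\le C_m\sigma^{2m}\zeta$ and $\Gamma\le C_m\sigma^{2m}$. Lemma~\ref{lem:sgd} yields $G=G_{\bar\theta}$ with $\ex G(x,f(x))^2\le C_m\eta^2$.

Given $x$, let $z_1,\dots,z_m$ be the complex roots of $G(x,\cdot)$, and let $z_i'$ be the point of $[-1,1]$ nearest to $z_i$. Compute $r_i(x)\in[-1,1]$ within $\eta$ of $z_i'$ by a fixed root-finding procedure \cite{Pan02}. For $t\in[-1,1]$ we have $|t-z_i'|\le|t-z_i|$. Therefore
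\[
\Pi(x)\le\prod_i|f(x)-z_i'|+C_m\eta\le|G(x,f(x))|+C_m\eta .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{A convex loss for choosing a candidate}

Fix any list $r_1,\dots,r_m:\calX\to[-1,1]$. For $\theta=(\theta_{ab})_{0\le a<b\le D}$ define
\begin{align*}
R_\theta(x,t,t')&=\sum_{a<b}\iprod{\theta_{ab},\Phi(x)}\,\bigl(t^a(t')^b-t^b(t')^a\bigr),\\
\ell_\theta(x,t)&=\sum_{i=1}^m\bigl(t-r_i(x)\bigr)^2\,\bigl(1-R_\theta(x,t,r_i(x))\bigr)_+^{m+2}.
\end{align*}
The loss $\ell_\theta(x,t)$ is convex in $\theta$. Every polynomial of degree at most $D$ and weight at most $W$ that is antisymmetric in $(t,t')$ equals $R_\theta$ for some $\|\theta\|\le W$.

Let $h_\theta(x)$ be a candidate $r_i(x)$ that minimizes $\ell_\theta(x,r_i(x))$. We show that small loss implies good predictions, and that small loss is achievable.

\begin{lemma}\label{lem:decode}
If $W\ge1$ and $\|\theta\|\le W$, then for every $x\in\calX$,
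\[
\bigl(h_\theta(x)-f(x)\bigr)^2\le2\,\ell_\theta(x,f(x))+C_mW^{m+2}\,\Pi(x)^{1/m}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and omit it from the notation. Write $h=h_\theta$, and let $r$ be the candidate nearest to $f$, so that $|r-f|\le\Pi^{1/m}$.

We claim that $(h-r)^2\le\ell_\theta(r)$. If $R_\theta(r,h)\le0$, then the term of $\ell_\theta(r)$ that belongs to $h$ is at least $(h-r)^2$. Otherwise $R_\theta(h,r)<0$ by antisymmetry, and the same reasoning gives $(h-r)^2\le\ell_\theta(h)\le\ell_\theta(r)$.

On $[-1,1]^2$, the polynomial $R_\theta$ and all its derivatives are $O_m(W)$. So $\ell_\theta$ is $C_mW^{m+2}$-Lipschitz on $[-1,1]$, and $\ell_\theta(r)\le\ell_\theta(f)+C_mW^{m+2}|r-f|$. Finally, $(h-f)^2\le2(h-r)^2+4|r-f|$.
\end{proof}

\begin{lemma}\label{lem:exists}
If $f$ has a $(\kappa,\eps)$-ranker, then there is $\theta$ with $\|\theta\|\le C_m\kappa^{-2m-1}$ such that $\ex_x\ell_\theta(x,f(x))\le m2^{m+5}\eps$ for every list.
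\end{lemma}

\begin{proof}
The ranker $S$ handles candidates that are close to a piece. We add a term that rejects all other candidates. Put $\rho=\kappa/(2D)$ and $\Lambda=(1+2/\kappa)\rho^{-2m}$, and let
\[
R(x,t,t')=\frac2\kappa\,S(x,t,t')+\Lambda\bigl(F(x,t')^2-F(x,t)^2\bigr).
\]
This polynomial is antisymmetric, has degree at most $D$, and has weight at most $2/\kappa+2\Lambda4^m\le C_m\kappa^{-2m-1}$. So $R=R_\theta$ for some $\theta$ of the stated norm.

Let $t'\in[-1,1]$, and recall that $F(x,f(x))=0$. If $|t'-L_i(x)|\ge\rho$ for every $i$, then
\[
R(x,f(x),t')\ge-2/\kappa+\Lambda\rho^{2m}=1 .
\]
If instead $|t'-L_i(x)|<\rho$ for some $i$, then $|\partial_{t'}S|\le D$ gives
\[
R(x,f(x),t')\ge\frac2\kappa\bigl(S(x,f(x),L_i(x))-D\rho\bigr)=\frac2\kappa\,S(x,f(x),L_i(x))-1 .
\]
By condition (i), we have $R(x,f(x),t')\ge-1$ in all cases. Hence $\ell_\theta(x,f(x))\le4m2^{m+2}$ for every $x$.

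Now suppose that $x$ satisfies condition (ii). Then $R(x,f(x),t')<1$ forces $|t'-f(x)|\le\eps+\rho\le2\eps$. For such $x$, we get $\ell_\theta(x,f(x))\le4\eps^2m2^{m+2}$. The remaining $x$ have mass at most $\eps$, and the bound follows.
\end{proof}

\subsection{Estimating the gradient by interpolation}

The loss is not a polynomial in the label, so Lemma~\ref{lem:powers} does not apply to it directly. The list removes this obstacle.

\begin{lemma}[Main lemma]\label{lem:interp}
Fix a list, let $W\ge1$, and put $\Psi(\theta)=\ex_x\ell_\theta(x,f(x))$. For each $\|\theta\|\le W$, one noisy example yields a vector $g$ with
\[
\|\ex g-\nabla\Psi(\theta)\|\le C_mW^{m+1}\bigl(\ex_x\Pi(x)+\sigma^m\zeta\bigr),\qquad \ex\|g\|^2\le C_mW^{2m+2}\sigma^{2m}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and write $r_i=r_i(x)$. The block $(a,b)$ of $\nabla_\theta\ell_\theta(x,t)$ is $v(t)\Phi(x)$, where
\[
v(t)=-(m+2)\sum_i(t-r_i)^2\bigl(1-R_\theta(x,t,r_i)\bigr)_+^{m+1}\bigl(t^ar_i^b-t^br_i^a\bigr).
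\]
The learner knows the function $v$. It is $m$ times continuously differentiable. On $[-1,1]$, its derivatives of orders $0,\dots,m$ are at most $C_mW^{m+1}$ in absolute value.

Let $q$ be the polynomial of degree less than $m$ that interpolates $v$ at $r_1,\dots,r_m$, counted with multiplicity. In terms of divided differences,
\[
q(t)=\sum_{j=0}^{m-1}v[r_1,\dots,r_{j+1}]\prod_{i\le j}(t-r_i),\qquad v(t)-q(t)=v[r_1,\dots,r_m,t]\prod_{i=1}^m(t-r_i).
\]
A divided difference of order $j$ with nodes in $[-1,1]$ is at most $\max_{[-1,1]}|v^{(j)}|/j!$ in absolute value, however close the nodes are. So the coefficients of $q(t)=\sum_{l<m}q_lt^l$ are at most $C_mW^{m+1}$, and
\[
|v(f(x))-q(f(x))|\le C_mW^{m+1}\,\Pi(x).
\]

Given an example $(x,y)$, define the block $(a,b)$ of $g$ to be $\sum_lq_lA_l(y)\,\Phi(x)$. By Lemma~\ref{lem:powers}, the conditional mean of $\sum_lq_lA_l(y)$ given $x$ is within $C_mW^{m+1}\sigma^m\zeta$ of $q(f(x))$. Its conditional second moment is at most $C_mW^{2m+2}\sigma^{2m}$. There are $O_m(1)$ blocks and $\|\Phi(x)\|=O_m(1)$, so averaging over $x$ proves both bounds.
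\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:assemble}

Let $W=C_m\kappa^{-2m-1}\ge1$ be the bound in Lemma~\ref{lem:exists}, and set
\[
\eta=(\eps/W^{m+2})^m,\qquad \zeta=\eta^2\sigma^{-2m},\qquad T=\lceil W^{2m+4}\sigma^{2m}\eps^{-2}\rceil .
\]

First assume \eqref{eq:guess}. Compute a list by Lemma~\ref{lem:list}. Then, with fresh examples, run $T$ steps of Lemma~\ref{lem:sgd} using the estimates of Lemma~\ref{lem:interp}. Conditional on the list, Lemma~\ref{lem:exists} gives
\[
\ex\Psi(\bar\theta)\le C_m\eps+C_mW^{m+2}\Bigl(\frac{\sigma^m}{\sqrt T}+\ex_x\Pi(x)+\sigma^m\zeta\Bigr).
\]
Averaged over the list, this is at most $C_m\eps$. By Jensen's inequality, $\ex\Pi^{1/m}\le C_m\eta^{1/m}=C_m\eps/W^{m+2}$. Lemma~\ref{lem:decode} now shows that the expected squared loss of $h_{\bar\theta}$ is at most $C_m\eps$. By Markov's inequality, a run has at most twice this loss with probability at least $1/2$. A run costs $C_m\,d\,(\sigma/\kappa)^{O(m^3)}$ operations.

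To remove the assumption, note that $|\ex\xi^j|\le\sigma^j$ for $j\le2m$. So some point of a grid of spacing $\zeta$ in $\prod_{j\le2m}[-\sigma^j,\sigma^j]$ satisfies \eqref{eq:guess}. The grid has $C_m(\sigma/\kappa)^{O(m^4)}$ points. Make $\lceil\log_2(2/\delta)\rceil$ independent runs for each point. With probability at least $1-\delta/2$, one of the resulting hypotheses has loss at most $C_m\eps$.

Let $J$ be the number of hypotheses. Each takes values in $[-1,1]$. Since $\ex\xi=0$,
\[
\ex\bigl[h(x)^2-2h(x)y\bigr]=\ex(h-f)^2-\ex f^2 ,
\]
and the variable on the left has variance $O(\sigma^2)$. With $O(\sigma^2\eps^{-2}\log(2J/\delta))$ fresh examples, the median of means estimates all $J$ of these expectations within $\eps$, with probability at least $1-\delta/2$. We output the hypothesis with the smallest estimate. \qed

\section{Learning Networks with Label Noise}

It remains to construct rankers.

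\subsection{Convex networks}

\begin{theorem}\label{thm:convex}
Let $f$ be a maximum of $m$ affine functions of weight at most $1$, let $\calD$ be any distribution on $\calX$, and let $\eps\le1/2$. From noisy examples satisfying \eqref{eq:noise}, one can find with probability at least $1-\delta$ a hypothesis with $\ex(h-f)^2\le\eps$ in time $C_m\,d\,(\sigma/\eps)^{O(m^4)}\log^2(2/\delta)$.
\end{theorem}

\begin{proof}
The polynomial $S=(t-t')/2$ is an $(\eps'/2,\eps')$-ranker for every $\eps'\le1/2$. Apply Theorem~\ref{thm:general} with $\eps'=\eps/C_m$.
\end{proof}

The pieces of a normalized network have weight $O(2^k)$, as computed below. By \eqref{eq:max}, the theorem therefore covers normalized convex networks after the labels are rescaled.

\subsection{Perturbed networks}

\begin{theorem}\label{thm:perturbed}
Fix a distribution $\calD$ on $\calX$, a normalized network with $k$ neurons, and $\eps,\delta,\nu\in(0,1/2]$. Add independent uniform variables on $[-\nu,\nu]$ to $a_1,\dots,a_k$ and $b_1,\dots,b_k$, and let $f$ be the resulting network. From noisy examples of $f$ satisfying \eqref{eq:noise} with $m=2^k$, one can find in time
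\[
C_k\,d\,\Bigl(\frac{\sigma}{\eps\,\delta\,\nu}\Bigr)^{2^{O(k)}}
\]
a hypothesis that satisfies $\ex(h-f)^2\le\eps$ with probability at least $1-2\delta$ over the perturbation and the examples.
\end{theorem}

After the perturbation, $|a_i|,|b_i|\le2$. Induction gives $\wt(u_i^s)\le3\cdot2^{i-1}$, and hence $\wt(L_s)\le Z$ for $Z=6\cdot2^k$. Define the \emph{score} of a pattern by
\[
V_s(x)=\sum_{i=1}^k5^{-i}\,u_i^s(x).
\]
It is an affine function of weight at most $1$. The true pattern has the highest score, whatever the signs of the weights.

\begin{lemma}\label{lem:score}
Let $s^*$ be the true pattern at $x$. For every pattern $s$,
\[
V_{s^*}(x)-V_s(x)\ge\tfrac14\,5^{-k}\,|f(x)-L_s(x)| .
\]
\end{lemma}

\begin{proof}
Let $e_i=u_i(x)-u_i^s(x)$. Since $u_i\ge s_iP_i$ and $|c_{ij}|\le1$,
\[
e_i\ge s_i(P_i-P_i^s)\ge-\sum_{j<i}|e_j| .
\]
Considering the two signs of $e_i$ separately, we get $e_i\ge|e_i|-2\sum_{j<i}|e_j|$. Therefore
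\[
V_{s^*}-V_s=\sum_i5^{-i}e_i\ge\sum_j5^{-j}|e_j|\Bigl(1-2\sum_{l\ge1}5^{-l}\Bigr)=\frac12\sum_j5^{-j}|e_j| .
\]
On the other hand, $|f-L_s|=|\sum_ia_ie_i|\le2\sum_i|e_i|$.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $m=2^k$, $\eps'\in(0,1/2]$ and $\alpha=\eps'\delta\nu/m^2$. With probability at least $1-\delta$ over the perturbation,
\[
\pr_{x\sim\calD}\bigl[\,|L_s(x)-L_{s'}(x)|>\alpha^2\text{ for all }s\ne s'\,\bigr]\ge1-\eps' .
\]
\end{lemma}

\begin{proof}
Fix $x$ and $s\ne s'$. After swapping the patterns if necessary, there is $i$ with $s_i=1$ and $s_i'=0$. Then $L_{s'}(x)$ does not depend on $b_i$. The value $L_s(x)$ is affine in $b_i$ with slope $a_i+\lambda$, where $\lambda$ depends only on $s$, the $c_{jl}$, and the $a_j$ with $j>i$.

The slope is at most $\alpha$ in absolute value with probability at most $\alpha/\nu$ over $a_i$. If it is larger, then $|L_s(x)-L_{s'}(x)|\le\alpha^2$ confines $b_i$ to an interval of length at most $2\alpha$. This again has probability at most $\alpha/\nu$. By a union bound, some pair is within $\alpha^2$ at $x$ with probability at most $m^2\alpha/\nu=\eps'\delta$. Average over $x\sim\calD$ and apply Markov's inequality.
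\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturbed}]
Condition on the event in Lemma~\ref{lem:separate}. We learn $\bar f=f/Z$, which has the $m=2^k$ pieces $\bar L_s=L_s/Z$. Define
\[
Q_s(x,t)=\prod_{s'\ne s}\bigl(t-\bar L_{s'}(x)\bigr),\qquad Q=\sum_sQ_s,\qquad H=\sum_sV_sQ_s .
\]
Both $Q$ and $H$ have weight at most $m2^{m-1}$ and degree at most $m$. At $t=\bar L_s(x)$, every $Q_{s'}$ with $s'\ne s$ vanishes. Omitting $x$ from the notation, we obtain
\begin{equation}\label{eq:lagrange}
Q(\bar L_s)=Q_s(\bar L_s),\qquad H(\bar L_s)=V_s\,Q(\bar L_s).
\end{equation}
These identities hold even if several pieces take the same value at $x$. Let
\[
S(t,t')=(m2^m)^{-4}\,Q(t)\,Q(t')\,\bigl(H(t)Q(t')-H(t')Q(t)\bigr).
\]
This polynomial is antisymmetric, has degree at most $4m$, and has weight at most $1$. Since $\bar f=\bar L_{s^*}$, \eqref{eq:lagrange} gives
\[
S(\bar f,\bar L_s)=(m2^m)^{-4}\,Q(\bar L_{s^*})^2\,Q(\bar L_s)^2\,(V_{s^*}-V_s).
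\]
By Lemma~\ref{lem:score} this is nonnegative, which is condition (i) of Definition~\ref{def:ranker}.

With probability at least $1-\eps'$ over $x$, the values $\bar L_s(x)$ are pairwise more than $\alpha^2/Z$ apart. Then $|Q(\bar L_s)|\ge(\alpha^2/Z)^m$ for all $s$. If also $|\bar f-\bar L_s|>\eps'$, then Lemma~\ref{lem:score} and $Z\ge4$ give $V_{s^*}-V_s\ge5^{-k}\eps'$. So condition (ii) holds with
\[
\kappa=(m2^m)^{-4}\,(\alpha^2/Z)^{4m}\,5^{-k}\,\eps' .
\]
Apply Theorem~\ref{thm:general} to the labels $y/Z$ with $\eps'=\eps/(C_mZ^2)$, and multiply the hypothesis by $Z$. The exponent in the running time is $O(m^5)=2^{O(k)}$.
\end{proof}

\section{Limits of These Results}

Both reductions in this section map $x\in\{0,1\}^n$ to $z=(x,x\otimes x)\in\R^d$, where $d=n+n^2$. Quadratic functions of $x$ become affine functions of $z$. This lift is standard; see \cite{KS09,Tie24}.

\subsection{The exponent must grow}

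The \emph{sparse parity assumption} states that predicting an unknown parity of $t$ out of $n$ uniform bits, from examples whose labels are flipped independently with probability $1/4$, takes time $n^{\Omega(t)}$.

\begin{proposition}\label{prop:parity}
Under the sparse parity assumption, every algorithm with the guarantee of Theorem~\ref{thm:convex} for $m+1$ pieces takes time $(d/\eps)^{\Omega(m)}$. This holds even for $\sigma=1$ and for targets that are also sums of $m$ ReLUs.
\end{proposition}

\begin{proof}
Let $|I|=2m$, and put $\pi_j=1-(\sum_{i\in I}x_i-j)^2$ for odd $j<2m$. Each $\pi_j$ is affine in $z$. It equals $1$ if the sum is $j$, and is at most $0$ otherwise. So the parity of the bits in $I$ equals both $\max(0,\max_j\pi_j)$ and $\sum_j\relu(\pi_j)$.

We convert flipped labels into additive noise. Let $p_b(y)=\frac12e^{-|y-b|}$ for $b\in\{0,1\}$. Since $p_{1-b}\le e\,p_b$, the function $q_b=(3p_b-p_{1-b})/2$ is a probability density. Given an observed label $b'$, draw $y$ from $q_{b'}$. If the true parity is $b$, then $y$ has density $\frac34q_b+\frac14q_{1-b}=p_b$. Thus $y$ is the parity plus independent Laplace noise.

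The vector $z/(2n)$ lies in $\calX$. As a function of this vector, each $\pi_j$ has weight at most $K=16m^2n$. Divide the labels by $K$, after which \eqref{eq:noise} holds with $\sigma=1$. A hypothesis with squared loss $\eps=1/(100K^2)$, multiplied by $K$ and rounded, predicts the parity with error at most $1/25$. Since $d/\eps=O_m(n^4)$, the claim follows.
\end{proof}

Without the noise, the same embedding contains $\binom n{2m}$ pairwise uncorrelated parities. By \cite{BFJKMR94}, statistical query algorithms for the problem in Theorem~\ref{thm:exact} therefore need $d^{\Omega(m)}$ queries or tolerance $d^{-\Omega(m)}$.

\subsection{Worst-case signs}

\begin{proposition}\label{prop:two}
Every intersection of two halfspaces on $\{0,1\}^n$ is computed exactly, as a function of $z$, by a one-hidden-layer network with six neurons. If the halfspaces have integer weights of size $\poly(n)$, then the weights of the network have size $\poly(n)$.
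\end{proposition}

\begin{proof}
Write the halfspaces as $A>0$ and $B>0$, where $A$ and $B$ are affine and take odd integer values on $\{0,1\}^n$. On the integers, $\tau(u)=\relu(u)-\relu(u-1)$ equals $\mathbf 1[u>0]$. Checking the four sign patterns gives
\[
\mathbf 1[A>0\text{ and }B>0]=\tfrac12\bigl(\tau(A)+\tau(B)+\tau(AB)-1\bigr).
\]
Each of $A$, $B$ and $AB$ is affine in $z$.
\end{proof}

Extending Theorem~\ref{thm:exact} to six neurons with mixed signs would thus learn intersections of two halfspaces on $\{0,1\}^n$ in polynomial time. Removing the perturbation from Theorem~\ref{thm:perturbed} would do so for halfspaces with polynomially bounded weights, where the known bound is $n^{O(\log n)}$ \cite{KOS04}. In the network above, several activation patterns produce the same label, so the label does not reveal which halfspace was violated. Lemma~\ref{lem:separate} shows that a perturbation destroys such coincidences.

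\appendix

\section{Supporting lemmas for Section~\ref{sec:rank}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
Let $\mu_j=\ex\xi^j$ and $e_j=\ex A_j(t+\xi)-t^j$, so that $e_0=0$. The binomial theorem and the definition of $A_j$ give
\[
e_j=\sum_{i<j}\binom ji\bigl((\mu_{j-i}-\hat\mu_{j-i})\,t^i-\hat\mu_{j-i}\,e_i\bigr).
\]
Hence $|e_j|\le2^j\zeta+\sum_{i<j}\binom ji\sigma^{j-i}|e_i|$, and the first bound follows by induction.

For $j\le2m$, assumption \eqref{eq:noise} and $\sigma\ge1$ give $\|(t+\xi)^j\|_{L^2}\le(2\sigma)^j$. So
\[
\|A_j(t+\xi)\|_{L^2}\le(2\sigma)^j+\sum_{i<j}\binom ji\sigma^{j-i}\,\|A_i(t+\xi)\|_{L^2},
\]
and the second bound also follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $\theta_1=0$ and $\lambda=W/(\Gamma\sqrt T)$. Let $\theta_{i+1}$ be the projection of $\theta_i-\lambda g_i$ onto the ball of radius $W$, and let $\bar\theta$ be the average of $\theta_1,\dots,\theta_T$. For a minimizer $\theta^*$ in the ball,
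\[
2\lambda\iprod{g_i,\theta_i-\theta^*}\le\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2+\lambda^2\|g_i\|^2 .
\]
By convexity and the bias bound, $\ex[\iprod{g_i,\theta_i-\theta^*}\mid\theta_i]\ge\Psi(\theta_i)-\Psi(\theta^*)-2W\beta$. Summing over $i$ and using convexity once more,
\[
\ex\Psi(\bar\theta)-\Psi(\theta^*)\le\frac{W^2}{2\lambda T}+\frac{\lambda\Gamma^2}{2}+2W\beta=\frac{W\Gamma}{\sqrt T}+2W\beta .\qedhere
\]
\end{proof}

\end{document}
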